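# The Price of Reordering Time in Dynamic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse coding treats the comparator of an online linear optimization problem as one signal in $\mathbb R^{dT}$, and its dynamic regret bounds hold in whatever order the rounds are played. We ask whether this is true of every achievable bound. It is when $d=1$, and it fails for every $d\ge2$.

Let $\kappa_d$ be the mean absolute coordinate of a uniform unit vector in $\mathbb R^d$. Over all reorderings whose longest decreasing subsequence has length $m$, the worst-case factor by which a bound must grow is exactly $(1-(1-\kappa_d)^m)/\kappa_d$. In particular, reversing a long horizon costs $\pi/2$ in the plane and $2$ in three dimensions.

For a given horizon $T$, reversal costs $\Theta(\min\{\sqrt d,\sqrt T\})$. For rotation invariant bounds it costs $\Theta(\min\{\sqrt d,T^{1/4}\})$. A key tool is a sharp convex order comparison between centered laws on the ball and the uniform law on the sphere.

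## 1 Introduction

A forecaster in a changing environment should be compared with a sequence of predictions, and prior knowledge determines which sequences deserve low regret. We study this through unconstrained *Online Linear Optimization* (OLO). In round $t$,

1. the learner picks $x_t\in\mathbb R^d$;
2. the environment reveals a gradient $g_t$ with $\|g_t\|\le1$, and the learner pays $\langle g_t,x_t\rangle$.

For a comparator $u=u_{1:T}$, the dynamic regret is
$$\mathrm{Regret}_T(u)=\sum_{t=1}^T\langle g_t,x_t-u_t\rangle .$$
A function $R$ is an *achievable bound* if some algorithm ensures $\mathrm{Regret}_T(u)\le R(u)$ for all comparators and all gradients.

Zhang, Cutkosky and Paschalidis [ZCP23] construct such bounds by expanding $u$ in a dictionary. For a fixed dictionary, their Theorem 1 involves only sums over the rounds, so shuffling the rounds leaves it valid. They also give two mirror-image forms of the loss-regret duality, one for each direction of time (Lemmas A.7 and A.8). This raises a question.

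> If a dynamic regret bound is achievable, is it still achievable when the rounds are played backwards, or in some other order?

For $d=1$ the answer is yes, by Cover's theorem [Cov66]. The following example shows what changes in high dimension. Take orthonormal vectors $v_\tau$ indexed by sign strings, and consider the comparators
$$u^\sigma_t=\sigma_t\,v_{\sigma_{<t}},\qquad \sigma\in\{\pm1\}^T. \tag{1}$$
Going forward, the environment plays $g=-u^\sigma$ with fresh random signs and forces expected regret $T$. Going backward, it can favor a vector $v_\tau$ only by revealing $\tau$, which lists the signs of all the rounds still to come. We determine how large this effect can be.

### 1.1 Contribution

The *price* of a reordering is the smallest factor by which every achievable bound must be multiplied to remain achievable.

- **The exact price (Section 2).** We find the worst-case price in terms of the dimension and the longest decreasing subsequence of the reordering. The proof also gives a $d$-dimensional version of Cover's theorem with the best possible constant.
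- **The dependence on the horizon (Section 3).** We find the price of reversal for all $d$ and $T$, up to absolute constants. As a consequence, there is a rotation invariant class of unit-norm comparators that admits $O(T^{3/4})$ regret, although no bound that is insensitive to order improves on the trivial guarantee $T$.

### 1.2 Related work

**Dynamic regret.** Path length bounds originate in [Zin03]. They were made optimal in [ZLZ18] and extended to unbounded domains in [JC22]. More general bounds come from dictionaries [ZCP23], weighted norms [JO24] and kernels [JROC25]. For weighted norms, [JO24] also proves a frontier of lower bounds, stated in dimension one. We are not aware of earlier work on how achievability depends on the order of the rounds.

**Minimax duality.** In one dimension, achievability is decided by independent random signs [Cov66, CBL99]. In general it is decided by martingales [AABR09, FRS15], and Lemma 2.1 is a version of this known duality. For static Euclidean OLO, independent gradients already give the optimal order of regret; see [ABRT08] for the exact value. Random playout [RSS12] replaces the future by scaled independent draws. Lemma 2.2 finds the best scaling on the sphere that works for every convex potential.

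**Convex geometry.** For positively homogeneous functions, Lemma 2.2 is Linhart's inequality between mean width and circumradius [Lin77]. We have not seen the general statement. For $d\ge3$ we derive it from Cianchi's sharp trace inequality [Cia12]. That inequality has a worse constant in the plane, where we give a separate argument.

**Trees.** Example (1) is a Littlestone tree [Lit88]. Labelling it randomly to save dimensions is in the spirit of tree codes [Sch96].

### 1.3 Notation

The Euclidean unit ball of $\mathbb R^d$ is $B$, and $\theta$ is uniform on its boundary. Put
$$\kappa=\kappa_d=\mathbb E|\langle\theta,e_1\rangle|=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)} .$$
Thus $\kappa_1=1$, $\kappa_2=2/\pi$, $\kappa_3=1/2$, and $1/\kappa_d\le\sqrt{\pi d/2}$.

Sequences are $T\times d$ matrices with the entrywise inner product. The operator, Frobenius and trace norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$. For an orthogonal matrix $O$, we write $Ou=(Ou_t)_t$. The $\epsilon_t$ are independent uniform signs. The letters $C,c_0$ denote positive absolute constants, and $C$ may change between lines.

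## 2 The exact price of reordering

Section 2.1 defines the price and Section 2.2 states its value. Section 2.3 explains the result in terms of martingales. Proofs are in Appendix A.

### 2.1 Setting

A *bound* is any $R:\mathbb R^{T\times d}\to\mathbb R\cup\{+\infty\}$ that is finite somewhere. It is *rotation invariant* if $R(Ou)=R(u)$ for every orthogonal $O$. Bounds expressed through Euclidean norms and path lengths have this property.

Let $\prec$ be a total order on the rounds, known to the learner. A bound is *achievable in the order $\prec$* if it can be guaranteed when the rounds are played in that order. Define
$$P_d(\prec)=\inf\{c\ge1:\ R\text{ achievable in the order}\prec\ \Rightarrow\ cR\text{ achievable in the natural order}\}.$$
By relabelling, this covers any pair of orders. Define $P_d^{\rm rot}(\prec)\le P_d(\prec)$ in the same way, using only rotation invariant bounds.

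The *depth* of $\prec$ is the largest size of a set of rounds that it plays in decreasing order.

### 2.2 Main result

Let
$$c_{d,m}=\sum_{j=0}^{m-1}(1-\kappa_d)^j=\frac{1-(1-\kappa_d)^m}{\kappa_d}.$$

**Theorem 1.** *Let $d,m\ge1$.*

1. *Every order of depth $m$ satisfies $P_d(\prec)\le c_{d,m}$.*
2. *Cut the horizon into $m$ equal blocks, and play them from last to first, each block forward. This order has depth $m$. Both $P_d$ and $P_d^{\rm rot}$ tend to $c_{d,m}$ as the block length grows.*
3. *For the reversed order, both $P_d$ and $P^{\rm rot}_d$ tend to $1/\kappa_d$ as $T\to\infty$.*

Some values on long horizons:

| | $d=1$ | $d=2$ | $d=3$ | $d\to\infty$ |
|---|---|---|---|---|
| Swap the two halves | $1$ | $2-2/\pi$ | $3/2$ | $2$ |
| Reverse time | $1$ | $\pi/2$ | $2$ | $\sim\sqrt{\pi d/2}$ |

### 2.3 Martingale interpretation

A *martingale difference sequence* (mds) in the order $\prec$ will mean a finitely valued random $g\in B^T$ with $\mathbb E[g_t\mid g_s,\ s\prec t]=0$ for all $t$. Let $R^*(y)=\sup_u\{\langle y,u\rangle-R(u)\}$.

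**Lemma 2.1.** *For $c>0$, the bound $cR$ is achievable in the order $\prec$ if and only if $\mathbb E R^*(g/c)\le0$ for every mds $g$ in that order.*

The task is therefore to imitate a martingale in one order by a martingale in another. Playing $g_t$ too early is harmful, because its conditional law may reveal earlier gradients. The next lemma lets us replace it by a vector whose law reveals nothing.

**Lemma 2.2 (Spherical comparison).** *If $Y\in B$ is finitely valued with $\mathbb EY=0$, then every convex $\phi:\mathbb R^d\to\mathbb R$ satisfies*
$$\mathbb E\phi(\kappa_dY)\le\mathbb E\phi(\theta).$$

Equality holds for $Y=\pm e_1$ and $\phi(x)=|x_1|$.

Say that $R$ *passes the independent test* if $\mathbb ER^*(g)\le0$ whenever $g_1,\dots,g_T\in B$ are independent and centered. The test does not depend on the order, and every bound that is achievable in some order passes it (Appendix A.1).

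**Proposition 2.** *If $\mathbb ER^*(\theta_1,\dots,\theta_T)\le0$ for independent uniform unit vectors $\theta_t$, then $R/\kappa_d$ is achievable in every order. No smaller factor works for all $T$, even among rotation invariant bounds that pass the full independent test.*

For $d=1$ this is Cover's theorem.

## 3 Dependence on the horizon

The examples behind Theorem 1 need very long horizons. We now fix $T$. Proofs are in Appendix B.

### 3.1 Main result

**Theorem 3.** *Every order of depth $m$ on $T$ rounds satisfies*
$$c_0\min\{\sqrt d,\sqrt m\}\ \le\ P_d(\prec)\ \le\ \min\{\sqrt{\pi d/2},\ \sqrt{8T}\},$$
$$c_0\min\{\sqrt d,m^{1/4}\}\ \le\ P^{\rm rot}_d(\prec)\ \le\ \min\{\sqrt{\pi d/2},\ 16\,T^{1/4}\}.$$
*The factors on the right suffice for every bound (respectively, every rotation invariant bound) that passes the independent test.*

For reversal we have $m=T$, so the two sides match. Moreover, $c_{d,m}\le m$. Hence a family of reorderings has a price bounded independently of $d$ if and only if it has bounded depth.

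**Sketch of the analysis.** The exponent $1/4$ comes from the spectrum of the gradient matrix. A rotation invariant bound that passes the test dominates half the trace norm, which pays for the singular values below $T^{1/4}$. At most $\sqrt T$ singular values are larger. That part is essentially an average of one-dimensional martingales, scaled by the square root of its rank.

For the lower bounds, we use (1) with random vectors. The backward environment can then favor only a few branches, and it reveals each branch that it favors.

### 3.2 Application to sparse coding

Call a bound *order-free* if it is achievable in every order. For a fixed dictionary, the bound of [ZCP23, Theorem 1] is order-free, since one can feed the rows of the dictionary to their algorithm in any order. The same holds for the weighted norm bounds of [JO24], taken in the worst case over gradients. Combining such algorithms by summation preserves the property.

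**Corollary 4.** *Let $T=n^2$ and $d\ge n$. There is a rotation invariant class $K$ of sequences of unit vectors such that*

1. *some algorithm has regret at most $CT^{3/4}$ against every $u\in K$;*
2. *every order-free bound satisfies $\sup_{u\in K}R(u)\ge T$.*

*For any $T$ and $d\ge T$, the same holds without rotation invariance, with $C\sqrt T$ in place of $CT^{3/4}$.*

There is a matching limitation on lower bounds. Played backwards, the class $K$ has minimax regret $T$, yet independent centered gradients certify at most $CT^{3/4}$.

## 4 Conclusion

From dimension two onward, the achievability of a dynamic regret bound depends on the order of time. We found the exact worst-case price at each depth, and the order of the price of reversal at each horizon.

These are statements about existence. The algorithms come from backward induction and need not be efficient, and the separating classes are constructed for the purpose. For an individual order of depth $m$ in high dimension, we only locate the price between $c_0\sqrt m$ and $m$.

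## References

[AABR09] J. Abernethy, A. Agarwal, P. Bartlett, A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT, 2009.

[ABRT08] J. Abernethy, P. Bartlett, A. Rakhlin, A. Tewari. Optimal strategies and minimax lower bounds for online convex games. COLT, 2008.

[AHA98] F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 1998.

[BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[CBL99] N. Cesa-Bianchi, G. Lugosi. On prediction of individual sequences. *Ann. Statist.*, 1999.

[CG17] O. Catoni, I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint, 2017.

[Cia12] A. Cianchi. A sharp trace inequality for functions of bounded variation in the ball. *Proc. Roy. Soc. Edinburgh A*, 2012.

[Cov66] T. Cover. Behavior of sequential predictors of binary sequences. Technical report, Stanford, 1966.

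[FRS15] D. Foster, A. Rakhlin, K. Sridharan. Adaptive online learning. NeurIPS, 2015.

[JC22] A. Jacobsen, A. Cutkosky. Parameter-free mirror descent. COLT, 2022.

[JO24] A. Jacobsen, F. Orabona. An equivalence between static and dynamic regret minimization. NeurIPS, 2024.

[JROC25] A. Jacobsen, A. Rudi, F. Orabona, N. Cesa-Bianchi. Dynamic regret reduces to kernelized static regret. Preprint, 2025.

[Lin77] J. Linhart. Kantenlängensumme, mittlere Breite und Umkugelradius konvexer Körper. *Arch. Math.*, 1977.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

[RSS12] A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: from value to algorithms. NeurIPS, 2012.

[Sch96] L. Schulman. Coding for interactive communication. *IEEE Trans. Inform. Theory*, 1996.

[Str65] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.

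[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[ZCP23] Z. Zhang, A. Cutkosky, I. Ch. Paschalidis. Unconstrained dynamic regret via sparse coding. arXiv:2301.13349. Numbering follows the early version, which also contains a static algorithm.

[Zin03] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[ZLZ18] L. Zhang, S. Lu, Z.-H. Zhou. Adaptive online learning in dynamic environments. NeurIPS, 2018.

# Appendix

**Organization.** Appendix A proves the results of Section 2, and Appendix B proves those of Section 3. Throughout, $f=R^*$. This function is convex, lower semicontinuous and bounded below on bounded sets.

## A Detail on the exact price

### A.1 Duality

*Proof of Lemma 2.1.* Since $(cR)^*(y)=cf(y/c)$, we may take $c=1$. By relabelling, we may use the natural order. With $y=-g$, achievability says that some algorithm ensures
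$$f(y)\le\sum_t\langle x_t,y_t\rangle\qquad\text{for all }y\in B^T .$$
Taking expectations proves necessity.

For sufficiency, set $f_T=f$ and
$$f_{t-1}(y_{<t})=\sup_Y\mathbb Ef_t(y_{<t},Y),$$
where $Y$ ranges over centered, finitely valued vectors in $B$. Then $f_0$ is the supremum of $\mathbb Ef$ over all mds, so $f_0\le0$. Every $f_t$ is finite on $B^t$, since an infinite value would propagate to $f_0$ through the choices $Y=\pm y_s$.

The concave envelope of $f_t(y_{<t},\cdot)$ on $B$ equals $f_{t-1}(y_{<t})$ at the origin. It is therefore finite on $B$, and it has a supergradient $x_t$ at the origin. Thus
$$f_t(y_{\le t})\le f_{t-1}(y_{<t})+\langle x_t,y_t\rangle .$$
Summing over $t$ completes the proof. ∎

**The independent test.** Let $R$ be achievable in some order, and let $g_t\in B$ be independent and centered. Replace each $g_t$ by its conditional mean on a finite partition of $B$. The result is an mds in every order. Refining the partition and applying Fatou's lemma gives $\mathbb Ef(g)\le0$.

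**Comparator classes.** For a bounded set $K$, let
$$V_\prec(K)=\sup_g\mathbb E\sup_{u\in K}\langle g,u\rangle,$$
where $g$ ranges over the mds in the order $\prec$. Write $V(K)$ for the natural order. Apply Lemma 2.1 to bounds that are constant on $K$ and infinite elsewhere. It shows that $V_\prec(K)$ is the minimax regret against $K$, and that
$$P_d(\prec)\ge V(K)/V_\prec(K). \tag{2}$$
If $K$ is rotation invariant, the same holds for $P_d^{\rm rot}$.

Inserting rounds on which all comparators vanish changes neither value, because a subsequence of an mds is an mds.

### A.2 The spherical comparison

We use the following theorem of [Cia12]. Let $\omega$ be the area of $\partial B$. For $d\ge3$, every function $\psi$ of bounded variation on the open ball satisfies
$$\int_{\partial B}|\psi-\bar\psi|\le\kappa_d^{-1}\,|D\psi|(B). \tag{3}$$
Here $\bar\psi$ is the mean of the trace of $\psi$ on $\partial B$, and $|D\psi|(B)$ is the total variation. The constant equals $\omega/(2\,\mathrm{vol}(B^{d-1}))$ and is attained by the indicator of a half-ball.

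*Proof of Lemma 2.2.* Every point of $B$ is a convex combination of two unit vectors, so by Jensen's inequality we may assume $\|Y\|=1$. This settles $d=1$.

Let $d\ge2$. The centered laws on a finite set form a polytope whose vertices have at most $d+1$ atoms. So we may assume that $Y$ takes at most $d+1$ distinct values $y_i$, with probabilities $w_i>0$. By adding a vanishing multiple of $\|x\|^2$, we may also assume that $\phi$ is strictly convex. Choose subgradients $a_i\in\partial\phi(\kappa y_i)$. They are distinct.

**Step 1: a partition of the ball.** As in [AHA98], minimize the convex function
$$b\mapsto\mathbb E\max_i(\langle a_i,\theta\rangle-b_i)+\sum_iw_ib_i .$$
It is invariant under common shifts of the $b_i$ and coercive on $\{\min_ib_i=0\}$. It is differentiable because ties have probability zero. At a minimizer, the polyhedral cells
$$Q_i=\{x:\ \langle a_i,x\rangle-b_i\ge\langle a_j,x\rangle-b_j\text{ for all }j\}$$
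therefore satisfy $\mathbb P(\theta\in Q_i)=w_i$.

Let $\ell_{ij}$ be the $(d-1)$-dimensional volume of $Q_i\cap Q_j\cap B$. On this face, the outer normal of $Q_i$ is $(a_j-a_i)/\|a_j-a_i\|$. Apply the divergence theorem to the constant field $a_i$ on $Q_i\cap B$, and sum over $i$:
$$\omega\sum_i\mathbb E\big[\langle a_i,\theta\rangle\mathbf 1_{\theta\in Q_i}\big]=\sum_{i<j}\ell_{ij}\|a_i-a_j\|=:J .$$
On $Q_i$, use $\phi(\theta)\ge\phi(\kappa y_i)+\langle a_i,\theta-\kappa y_i\rangle$. After taking expectations, it remains to prove
$$\kappa\,\omega\sum_iw_i\langle a_i,y_i\rangle\le J. \tag{4}$$

**Step 2: $d\ge3$.** Let $\bar a=\sum_iw_ia_i$. Apply (3) to the function that equals $\langle a_i,\xi\rangle$ on $Q_i$, and average over uniform unit vectors $\xi$. This gives
$$\kappa\,\omega\sum_iw_i\|a_i-\bar a\|\le J .$$
Since $Y$ is centered, $\sum_iw_i\langle a_i,y_i\rangle=\sum_iw_i\langle a_i-\bar a,y_i\rangle$, and (4) follows.

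**Step 3: $d=2$.** Here $\kappa\omega=4$. If there are two atoms, they are antipodal with weights $1/2$. The cells then meet in a diameter, so $J=2\|a_1-a_2\|$ and (4) holds.

Suppose there are three atoms, and let $\{i,j,k\}=\{1,2,3\}$. By the triangle inequality, there are $r_i\ge0$ with $\|a_i-a_j\|=r_i+r_j$. Hence
$$J=\sum_ir_i(\ell_{ij}+\ell_{ik}).$$

Let the arcs of the circle outside $Q_i$ have lengths $2\pi\alpha_1,2\pi\alpha_2,\dots$, so that $\sum_l\alpha_l=1-w_i$. The convex set $Q_i\cap B$ contains the convex hull of $Q_i\cap\partial B$, so its perimeter is at least as large. Cancelling the common arcs,
$$\ell_{ij}+\ell_{ik}\ge\sum_l2\sin\pi\alpha_l\ge2\sin\pi w_i .$$
Therefore
$$J\ge2\sum_ir_i\sin\pi w_i. \tag{5}$$

The vectors $w_iy_i$ sum to zero, so they are the sides of a triangle of perimeter one. Put its incenter at the origin, and name its vertices so that
$$w_1y_1=p_3-p_2,\qquad w_2y_2=p_1-p_3,\qquad w_3y_3=p_2-p_1 .$$
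The tangent from $p_i$ to the incircle has length $s_i=\frac12-w_i>0$. By Heron's formula, the squared inradius is $2s_1s_2s_3$. Thus
$$\|p_i\|=\sqrt{s_i^2+2s_1s_2s_3}\le s_i+s_js_k .$$
Since $s_j+s_k=w_i$, we get $\|p_j\|+\|p_k\|\le w_i(1+s_i)$. Consequently
$$\sum_iw_i\langle a_i,y_i\rangle=\langle p_1,a_2-a_3\rangle+\langle p_2,a_3-a_1\rangle+\langle p_3,a_1-a_2\rangle\le\frac12\sum_ir_i(3w_i-2w_i^2).$$

In view of (5), it suffices that $\chi(w)=\sin\pi w-3w+2w^2$ is nonnegative on $[0,\frac12]$. We have $\chi(0)=\chi(\frac12)=0$ and $\chi'(0)>0$. Also $\chi''=4-\pi^2\sin\pi w$ changes sign once, from positive to negative. So $\chi$ increases on its convex part, and its concave part has nonnegative endpoints. ∎

### A.3 The upper bound

**Lemma A.1.** *Let $g$ be an mds in the natural order. There are random vectors $\theta_1,\dots,\theta_T$ such that, with $\mathcal F_t=\sigma(g_{\le t},\theta_{\le t})$,*

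1. *$\theta_t$ is uniform on the sphere and independent of $\mathcal F_{t-1}$;*
2. *$\mathbb E[g_t\mid\mathcal F_{t-1}]=0$;*
3. *$\mathbb E[\theta_t\mid g]=\kappa g_t$.*

*Proof.* Strassen's theorem [Str65] concerns bounded random vectors $X,Z$ with $\mathbb E\phi(X)\le\mathbb E\phi(Z)$ for all convex $\phi$. It says that they can be coupled so that $\mathbb E[Z\mid X]=X$.

By Lemma 2.2, this applies to $\kappa g_t$ and $\theta$, conditionally on each value of $g_{<t}$. It specifies a law for $\theta_t$ given $g_{\le t}$. Given $g$, draw the $\theta_t$ independently from these laws. Conditionally on $g_{<t}$, the pair $(g_t,\theta_t)$ is then independent of $\theta_{<t}$, and the three properties follow. ∎

*Proof of Theorem 1, part 1.* Let $R$ be achievable in the order $\prec$, and let $g$ be an mds in the natural order. Take $\theta_{1:T}$ from Lemma A.1.

Define the *level* $\lambda(t)$ as the largest $k$ for which there are $t_1<\dots<t_k=t$ with $t_k\prec\dots\prec t_1$. Then $1\le\lambda(t)\le m$, and
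$$s>t\ \text{ and }\ s\prec t\quad\Longrightarrow\quad\lambda(s)>\lambda(t). \tag{6}$$
For $1\le j\le m$, put
$$h^j_t=\begin{cases}0,&\lambda(t)<j,\\ g_t,&\lambda(t)=j,\\ \theta_t,&\lambda(t)>j.\end{cases}$$

We claim that $\mathbb E[h^j_t\mid h^j_s,\ s\prec t]=0$. We may assume $\lambda(t)\ge j$. Consider any $s\prec t$.

- If $s<t$, then $h_s^j$ is $\mathcal F_{t-1}$-measurable.
- If $s>t$, then $h^j_s=\theta_s$ by (6).

The vector $\theta_{>t}$ is independent of $\mathcal F_t$. Hence
$$\mathbb E[h^j_t\mid\mathcal F_{t-1},\theta_{>t}]=\mathbb E[h^j_t\mid\mathcal F_{t-1}]=0,$$
which proves the claim.

The same argument applies after replacing every $\theta_t$ by its conditional mean on a fixed finite partition of the sphere. Lemma 2.1 and Fatou's lemma then give $\mathbb Ef(h^j)\le0$.

Let $c=c_{d,m}$ and $p_j=(1-\kappa)^{j-1}/c$. These weights sum to one. For a round of level $i$,
$$\sum_jp_j\,\mathbb E[h^j_t\mid g]=\Big(p_i+\kappa\sum_{j<i}p_j\Big)g_t=\frac{g_t}{c}.$$
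By Jensen's inequality, $\mathbb Ef(g/c)\le\sum_jp_j\mathbb Ef(h^j)\le0$. Lemma 2.1 completes the proof. ∎

### A.4 The lower bound

For independent random unit vectors $z_1,\dots,z_k$, symmetrization and contraction [BLM13, Chapter 11] give
$$\mathbb E\sup_{x\in B}\sum_{j=1}^k\big(|\langle x,z_j\rangle|-\mathbb E|\langle x,z_j\rangle|\big)\le2\,\mathbb E\Big\|\sum_j\epsilon_jz_j\Big\|\le2\sqrt k. \tag{7}$$

*Proof of Theorem 1, parts 2 and 3.* Fix $\eta>0$ and an integer $N\ge4/\eta^2$. By (7) for uniform vectors, there are unit vectors $v_1,\dots,v_N$ with
$$\frac1N\sum_{l=1}^N|\langle x,v_l\rangle|\le\kappa+\eta\qquad\text{for all }x\in B. \tag{8}$$

**Construction.** We define $m$ consecutive stages recursively. Let $\Sigma_i$ be the set of sign assignments to the rounds of stages $1,\dots,i-1$. In particular, $\Sigma_1$ is a singleton. Stage $i$ has one round $t$ for each map $\varphi_t:\Sigma_i\to\{1,\dots,N\}$. Its length is $n_i=N^{|\Sigma_i|}\ge N$.

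Let $W_i=(1-\kappa)^{m-i}$. Then
$$\sum_iW_i=c_{d,m},\qquad W_i+\kappa\sum_{j>i}W_j=1. \tag{9}$$
For a sign assignment $\sigma$ to all rounds, let $\sigma^{(i)}\in\Sigma_i$ be its restriction. For $t$ in stage $i$, put
$$u_t^\sigma=\frac{W_i}{n_i}\,\sigma_t\,v_{\varphi_t(\sigma^{(i)})}.$$
Let $K$ consist of all $Ou^\sigma$ with $O$ orthogonal.

**The natural order.** For uniform $\sigma$, the sequence $g_t=\sigma_tv_{\varphi_t(\sigma^{(i)})}$ is an mds with $\langle g,u^\sigma\rangle=c_{d,m}$. So $V(K)\ge c_{d,m}$.

**The other order.** Let $\prec$ play the stages from last to first, in any order within each stage. Let $g$ be an mds in this order. Call $\tau\in\Sigma_i$ *marked* if some orthogonal $O$ satisfies
$$\frac1{n_i}\sum_{t\in\text{stage }i}|\langle g_t,Ov_{\varphi_t(\tau)}\rangle|>\kappa+2\eta .$$

Suppose distinct $\tau_1,\dots,\tau_k\in\Sigma_i$ are marked, with witnesses $O_1,\dots,O_k$. When $t$ is uniform in stage $i$, the indices $\varphi_t(\tau_j)$ are independent and uniform. So (7) and (8) give
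$$k(\kappa+2\eta)<k(\kappa+\eta)+2\sqrt k .$$
Thus each $\Sigma_i$ has at most $4/\eta^2$ marked elements, for every realization of $g$.

An element $\tau\in\Sigma_i$ determines the comparator on the stages numbered below $i$. The best score on those stages is
$$H(\tau)=\max_O\sum_{t\in\text{stages}<i}\langle g_t,Ou^\tau_t\rangle\le\sqrt d\,\Big\|\sum_{t\in\text{stages}<i}g_t(u_t^\tau)^\top\Big\|_F ,$$
and $H(\tau)\ge0$. Condition on the gradients of stages $i,\dots,m$. This fixes the marks in $\Sigma_i$, and the terms of the last sum remain martingale differences. Hence the conditional mean of $H(\tau)$ is at most $\sqrt{dm/N}$. For large $N$,
$$\mathbb E\sum_{\tau\text{ marked}}H(\tau)\le4m\eta^{-2}\sqrt{dm/N}\le\eta .$$

Now fix $\sigma$ and $O$. Let $i$ be the largest index for which $\sigma^{(i)}$ is marked. By (9),
$$\langle g,Ou^\sigma\rangle\le H(\sigma^{(i)})+W_i+(\kappa+2\eta)\sum_{j>i}W_j\le H(\sigma^{(i)})+1+2m\eta .$$
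If there is no such index, the left side is at most $(\kappa+2\eta)c_{d,m}\le1+2m\eta$. Therefore
$$V_\prec(K)\le1+(2m+1)\eta .$$

Pad the stages with idle rounds, apply (2), and let $\eta\to0$. Together with part 1, this proves part 2. The same classes show that the lower limit of $P_d^{\rm rot}$ for full reversal is at least $c_{d,m}$, for every $m$. Since $\sup_mc_{d,m}=1/\kappa$, part 3 follows. ∎

*Proof of Proposition 2.* The hypothesis does not depend on the order, so take the natural one. Lemma A.1 and Jensen's inequality give $\mathbb Ef(\kappa g)\le\mathbb Ef(\theta_{1:T})\le0$ for every mds $g$. Now apply Lemma 2.1.

Sharpness follows from part 3 of Theorem 1, because bounds that are achievable in the reversed order pass the independent test. ∎

## B Detail on the dependence on the horizon

### B.1 The upper bounds of Theorem 3

Let $R$ pass the independent test, and let $g$ be an mds in the natural order. Proposition 2 gives the factor $\sqrt{\pi d/2}$. By Lemma 2.1, the other two factors follow from Lemmas B.1 and B.3.

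**Lemma B.1.** *We have $\mathbb Ef(g/c)\le0$ for some $c\le\sqrt{8T}$ that depends only on $T$.*

*Proof.* Let $s$ be the sign of $\sum_t\epsilon_t$, with ties broken at random. Then $\mathbb E[\epsilon_t\mid s]=\beta s$, where
$$\beta=\frac1T\,\mathbb E\Big|\sum_t\epsilon_t\Big|\ge\frac1{\sqrt{2T}}$$
by Khintchine's inequality. For fixed $y\in B^T$, Jensen's inequality and the test give
$$\tfrac12f(\beta y)+\tfrac12f(-\beta y)\le\mathbb Ef\big((\epsilon_ty_t)_t\big)\le0 .$$
With an independent copy $\tilde g$ of $g$, it follows that
$$\mathbb Ef(\beta g/2)\le\mathbb Ef\big(\beta(g-\tilde g)/2\big)\le\tfrac12\mathbb Ef(\beta g)+\tfrac12\mathbb Ef(-\beta g)\le0 .\qquad∎$$

For the rest of this subsection, $R$ is rotation invariant, and hence so is $f$.

**Lemma B.2.** *We have $R(u)\ge\frac12\|u\|_{\rm tr}$ for all $u$. Consequently $f(x)\le0$ whenever $\|x\|_{\rm op}\le\frac12$.*

*Proof.* Let $Z$ be a $T\times d$ matrix with independent entries $\pm d^{-1/2}$. By the test and rotation invariance,
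$$R(u)\ge\mathbb E\max_O\langle Z,Ou\rangle=\mathbb E\|u^\top Z\|_{\rm tr}.$$
Take a thin singular value decomposition $u=UDW^\top$ of rank $r\le d$, and put $A=U^\top ZZ^\top U$. Then
$$\|u^\top Z\|_{\rm tr}=\|DA^{1/2}\|_{\rm tr}\ge\operatorname{tr}(DA^{1/2}).$$

The matrix $A$ is the average of $d$ independent copies of $zz^\top$, where $z=U^\top\epsilon$. We have $\mathbb Ezz^\top=I$, and $\mathbb E\langle z,e\rangle^4\le3$ for unit vectors $e$. Cauchy–Schwarz gives $\mathbb E\|z\|^2zz^\top\preceq3rI$. Thus $\mathbb EA=I$ and $\mathbb EA^2\preceq4I$.

For $a\ge0$ we have $\sqrt a\ge\frac34a-\frac1{16}a^2$, since the difference equals $\sqrt a(\sqrt a-2)^2(\sqrt a+4)/16$. Hence $\mathbb EA^{1/2}\succeq\frac12I$, which proves the first claim. The second follows from the duality of the trace and operator norms. ∎

**Lemma B.3.** *With $\rho=T^{1/4}$, we have $\mathbb Ef(g/(16\rho))\le0$.*

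*Proof.* Given $g$, draw each $g'_t$ independently from the conditional law of $g_t$ given $g_{<t}$. Put $h=(g-g')/2$. Then $h_t\in B$ is conditionally symmetric given the past, and $\mathbb E[h\mid g]=g/2$. So it suffices to show that $\mathbb Ef(h/(8\rho))\le0$.

For $z\in\mathbb R^d$, define $s(z)\in[-1,1]^T$ by
$$s_t(z)=\|h_t\|\operatorname{sign}\langle h_t,z\rangle,\qquad\operatorname{sign}0=0 .$$
For fixed $z$, this is a scalar mds. Lemma A.1 in dimension one and the test give
$$\mathbb Ef(s(z)e_1^\top)\le\mathbb Ef(\epsilon e_1^\top)\le0. \tag{10}$$
For an independent standard Gaussian $z$, we also have $h=\sqrt{\pi/2}\;\mathbb E_z[s(z)z^\top]$.

Fix $h$. Let $\Pi$ be the projection onto its right singular vectors with singular value above $\rho$. Since $\|h\|_F^2\le\rho^4$, the rank of $\Pi$ is at most $\rho^2$. Also $\|h(I-\Pi)\|_{\rm op}\le\rho$.

Let $q(z)$ be the point nearest to $\Pi z$ in the ball of radius $3\rho$. We have $\mathbb E\|\Pi z\|\le\rho$, so Gaussian concentration gives
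$$\mathbb E_z\|\Pi z-q(z)\|\le\int_{2\rho}^\infty e^{-a^2/2}\,da\le\frac1{2\rho}.$$
Because $\|s(z)\|\le\rho^2$, replacing $\Pi z$ by $q(z)$ in the formula $h\Pi=\sqrt{\pi/2}\,\mathbb E_z[s(z)(\Pi z)^\top]$ changes it by at most $\rho$ in operator norm. Therefore
$$h=x+\sqrt{\pi/2}\;\mathbb E_z[s(z)q(z)^\top],\qquad\|x\|_{\rm op}\le2\rho .$$
As $3\sqrt{\pi/2}<4$, we can write this as
$$\frac h{8\rho}=\frac12\cdot\frac x{4\rho}+\frac12\,\mathbb E_z[s(z)y(z)^\top],\qquad y(z)\in B .$$

Lemma B.2 gives $f(x/(4\rho))\le0$. Convexity and rotation invariance give $f(sy^\top)\le f(se_1^\top)$ for all $y\in B$. Hence
$$f(h/(8\rho))\le\tfrac12\,\mathbb E_zf(s(z)e_1^\top).$$
Take expectations and apply (10). ∎

### B.2 A random tree

We need two standard facts.

- A $p\times q$ matrix whose entries are independent signs or fixed zeros satisfies $\mathbb E\|\cdot\|_{\rm op}^2\le C(p+q)$ [Ver18, Theorem 4.4.5].
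- A convex $a$-Lipschitz function $F$ of independent signs satisfies $\mathbb P(F>\mathbb EF+x)\le e^{-x^2/(8a^2)}$ [BLM13, Theorem 6.10].

Fix $n\le d$, and identify $\mathbb R^n$ with a coordinate subspace of $\mathbb R^d$. We treat two cases together.

| | Horizon $L$ | Group $\mathcal O$ | Threshold $\Lambda$ |
|---|---|---|---|
| General case | $n$ | $\{I\}$ | $Cn^{1/2}$ |
| Invariant case | $n^2$ | all orthogonal matrices | $Cn^{3/2}$ |

For each sign string $\tau$ of length $|\tau|<L$, choose $v_\tau\in\{\pm n^{-1/2}\}^n$. Define $u^\sigma$ by (1) for $\sigma\in\{\pm1\}^L$, and let $K=\{Ou^\sigma:O\in\mathcal O\}$. The mds $g=u^\sigma$ with uniform $\sigma$ shows that $V(K)=L$.

For $g\in B^L$, define the tail and head scores of a string $\tau$ by
$$S(\tau)=\max_{\sigma\text{ extending }\tau}\ \max_{O\in\mathcal O}\sum_{t>|\tau|}\langle g_t,Ou_t^\sigma\rangle,\qquad H(\tau)=\max_{O\in\mathcal O}\sum_{t\le|\tau|}\langle g_t,Ou_t^\tau\rangle .$$
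Call $\tau$ *marked* if it, or one of its extensions, has tail score above $\Lambda$. The marked set is closed under prefixes and contains no string of length $L$. Whether $\tau$ is marked depends only on $g_{>|\tau|}$. Put $a_\tau=\langle g_{|\tau|+1},v_\tau\rangle$.

**Lemma B.4.** *For a sufficiently large absolute constant in $\Lambda$, the vectors $v_\tau$ can be chosen so that, for every $g\in B^L$, fewer than $n$ marked strings are maximal. In the general case, we can also ensure $\sum_{\tau\text{ marked}}a_\tau^2\le\Lambda^2$.*

*Proof.* Draw the $v_\tau$ independently and uniformly. Maximal marked strings have tail score above $\Lambda$. They are pairwise incomparable, meaning that none is a prefix of another.

**General case.** Fix $n$ strings of length $L$, and let $\mathcal S$ be the set of their proper prefixes. Let $A_t$ have as rows the at most $n$ vectors $v_\tau$ with $\tau\in\mathcal S$ and $|\tau|=t-1$. Then
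$$F:=\sup_g\Big(\sum_{\tau\in\mathcal S}a_\tau^2\Big)^{1/2}=\Big(\sum_t\|A_t\|_{\rm op}^2\Big)^{1/2}.$$
As a function of the signs, $F$ is convex and $n^{-1/2}$-Lipschitz, with $\mathbb EF\le C\sqrt n$. It exceeds its mean by $3\sqrt n$ with probability at most $e^{-9n^2/8}$. There are at most $2^{n^2}$ sets $\mathcal S$, so some realization has $F\le\Lambda$ for all of them.

Suppose $n$ incomparable strings have tail score above $\Lambda$. Their maximizing tails use disjoint sets of nodes. By Cauchy–Schwarz, each tail contributes more than $\Lambda^2/n$ to $\sum a_\tau^2$, which contradicts $F\le\Lambda$. So fewer than $n$ marked strings are maximal. The marked set then lies in a single $\mathcal S$, which gives the second claim.

**Invariant case.** Fix incomparable strings $\tau_1,\dots,\tau_n$ of length less than $L$, with extensions $\sigma^1,\dots,\sigma^n$ of length $L$. There are at most $(L2^L)^n\le4^{n^3}$ choices. Let
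$$F=\sup_{g,O_1,\dots,O_n}\sum_{j=1}^n\sum_{t>|\tau_j|}\langle g_t,O_ju_t^{\sigma^j}\rangle .$$
Each node occurs at most once in this sum. So $F$ is convex and $n$-Lipschitz in the signs.

Let $A$ be the $n^2\times n^2$ matrix whose row $t$ concatenates the vectors $u_t^{\sigma^j}\mathbf 1_{t>|\tau_j|}\in\mathbb R^n$. Let $W$ be the $d\times n^2$ matrix that concatenates the first $n$ columns of each $O_j$. The double sum equals
$$\langle g,AW^\top\rangle\le\|g\|_F\|A\|_{\rm op}\|W\|_F\le n^2\|A\|_{\rm op}.$$
Thus $\mathbb EF\le Cn^{5/2}$. It exceeds its mean by $4n^{5/2}$ with probability at most $e^{-2n^3}$. So some realization has $F\le n\Lambda$ for every choice. This excludes $n$ incomparable strings with tail score above $\Lambda$. ∎

### B.3 The lower bounds of Theorem 3

**Lemma B.5.** *For these vectors and the reversed order, $V_\prec(K)\le C\Lambda$.*

*Proof.* Let $g$ be an mds in the reversed order, so that $\mathbb E[g_t\mid g_{>t}]=0$. Let $H^*$ be the largest head score of a marked string, or zero if none is marked.

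Fix $\sigma$ and $O$. If no string is marked, then $\langle g,Ou^\sigma\rangle\le\Lambda$. Otherwise, let $\tau$ be the longest marked prefix of $\sigma$. The rounds up to $|\tau|$ contribute at most $H^*$, and the next round contributes at most $1$. The remaining rounds contribute at most $\Lambda$, because the next prefix is unmarked. Hence
$$\sup_{u\in K}\langle g,u\rangle\le H^*+1+\Lambda ,$$
and it remains to bound $\mathbb EH^*$.

**General case.** For marked $\tau$, let
$$y_\tau=\max_{\tau'}\sum_{|\tau|<t\le|\tau'|}\langle g_t,u_t^{\tau'}\rangle\ge0,$$
where $\tau'$ ranges over the marked extensions of $\tau$, including $\tau$ itself. For unmarked $\tau$, put $y_\tau=0$. Then $y_\emptyset=H^*$, and $y_\tau$ depends only on $g_{>|\tau|}$.

Either $y_\tau=0$, or $y_\tau=y_{\tau b}+b\,a_\tau$ for a marked child $\tau b$ with $b=\pm1$. Therefore
$$y_\tau^2\le\sum_{b:\ \tau b\text{ marked}}(y_{\tau b}+b\,a_\tau)^2\le y_{\tau+}^2+y_{\tau-}^2+2a_\tau(y_{\tau+}-y_{\tau-})+2a_\tau^2\mathbf 1_{\tau\text{ marked}} .$$
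The cross term has mean zero, since $y_{\tau\pm}$ depend only on $g_{>|\tau|+1}$. Summing over the tree and using Lemma B.4 gives $\mathbb E(H^*)^2\le2\Lambda^2$.

**Invariant case.** We use a Gaussian change of measure, as in [CG17]. Fix $\tau$, and condition on $g_{>|\tau|}$. Let $\gamma=n^{-1/2}$. For $W\in\mathbb R^{d\times n}$, put $X_t(W)=\langle g_t,Wu_t^\tau\rangle$ and
$$Z(W)=\exp\sum_{t\le|\tau|}\Big(\gamma X_t(W)-\frac{\gamma^2}2X_t(W)^2-\frac{\gamma^2}2\mathbb E[X_t(W)^2\mid g_{>t}]\Big).$$
The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. Applying it round by round shows that $Z(W)$ has conditional mean at most one.

Now let $W$ have independent standard Gaussian entries. Let $M$ be any $d\times n$ matrix with orthonormal columns. Shifting $W$ by $M$ costs relative entropy $n/2$, and $\mathbb E_WX_t(M+W)^2\le2$. By Jensen's inequality,
$$\log\mathbb E_WZ(W)\ge\mathbb E_W\log Z(M+W)-\frac n2\ge\gamma\sum_{t\le|\tau|}X_t(M)-2\gamma^2L-\frac n2 .$$
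Maximizing over $M$ and using $\gamma^2L=n$, we obtain
$$\mathbb E\big[e^{\gamma H(\tau)}\mid g_{>|\tau|}\big]\le e^{5n/2}.$$

The conditioning determines whether $\tau$ is marked. By Lemma B.4, at most $nL=n^3$ strings are marked. Thus $\mathbb Ee^{\gamma H^*}\le1+n^3e^{5n/2}$, which gives $\mathbb EH^*\le Cn^{3/2}$. ∎

*Proof of the lower bounds in Theorem 3.* Take $n=\min\{d,m\}$ in the general case, and $n=\min\{d,\lfloor\sqrt m\rfloor\}$ in the invariant case. Then $L\le m$. Place $K$ on $L$ rounds that $\prec$ plays in decreasing order, and make the other rounds idle. By (2) and Lemma B.5, the price is at least $L/(C\Lambda)$. In both cases this is a constant multiple of $\sqrt n$. ∎

*Proof of Corollary 4.* Take the corresponding class with $L=T$, and reverse the labels of its rounds. By Lemma B.5, its minimax regret in the natural order is at most $C\Lambda$, which is the first claim. In the reversed order its minimax regret is $T$. An order-free bound is achievable in that order, so its supremum on the class is at least $T$. ∎
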